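# Optimal breakdown of local ℓ¹ equivalence for partial Fourier and partial Hadamard matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n\times m$ matrix has *local equivalence* at a support $I$ if $\ell^1$ minimization recovers every vector supported in $I$. Tsaig and Donoho found nearly identical behavior for partial Fourier and partial Hadamard matrices with uniformly random rows, and predicted breakdown for both near $|I|=0.65\,n/\log(1+10m/n)$. We ask how far this point can be raised by changing the distribution of the rows. The support is arbitrary but fixed before the rows are drawn, and the distribution may not depend on it.

We answer up to constant factors, and the two answers differ. For the Fourier matrix of any order $m$, there is a random set of $O(k\log(1/\eta))$ rows that gives local equivalence at any given support of size $k$ with probability at least $1-\eta$, where $\eta\le1/2$. At fixed confidence the breakdown point is thus proportional to $n$, uniformly in $m$. The same holds for every finite abelian group of bounded rank. The constants are large and the data are assumed noiseless.

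For the Sylvester–Hadamard matrix the logarithm is unavoidable. If $k$ is a power of two, every row set with local equivalence at the first $k$ columns has at least $k\log_2(2m/k)$ rows. For $k\le m/2$ and $1/k\le\eta\le1/2$, the optimal number of rows has order $\min\{m,\ k\log(m/(k\eta))\}$.

*Keywords:* Basis pursuit; Local equivalence; Partial Fourier matrices; Partial Hadamard matrices; Null space property; Super-resolution

## 1. Introduction

Users of fast transforms often treat the Fourier and Hadamard matrices as interchangeable. Both are orthogonal, both have entries of constant modulus, and the standard sparse recovery theorems use nothing more. When only some rows can be measured, custom says to draw them uniformly at random.

Tsaig and Donoho [1] tested both matrices in this way. Their heuristic led to one formula for the sparsity at which local equivalence breaks down,

$$k\approx 0.65\,n/\log(1+10m/n).\tag{1.1}$$

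We show that the resemblance ends once the rows are drawn well. The order of (1.1) is the best possible for Hadamard rows, while for Fourier rows the denominator can be replaced by a constant.

### 1.1. Local equivalence

Let $G$ be an abelian group of order $m$. Its *rank* is the least number of generators. A set $\Omega$ of $n$ characters defines the matrix
$$\Phi_\Omega=n^{-1/2}\big(\overline{\omega(x)}\big)_{\omega\in\Omega,\ x\in G},$$
which has unit-norm columns. The choice $G=\mathbf Z_m$ gives partial Fourier matrices. The choice $G=\mathbf F_2^b$, with columns in binary order, gives partial Hadamard matrices. Consider, over complex vectors,

$$(P_1)\qquad \min\|\alpha\|_1\quad\text{subject to }\Phi_\Omega\alpha=\Phi_\Omega\alpha_0 .$$

**Definition 1.1.** *Local equivalence* holds at $I\subset G$ if each $\alpha_0$ supported in $I$ is the unique solution of its problem $(P_1)$. As in [1], $\mathrm{LEBP}$ denotes the least $k$ for which this fails at the first $k$ columns.

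By the null space criterion [2, Theorem 4.4], local equivalence holds at $I$ exactly when

$$\|\delta_I\|_1<\|\delta_{I^c}\|_1\quad\text{for all nonzero }\delta\in\ker\Phi_\Omega .\tag{1.2}$$

The property survives shrinking $I$ or enlarging $\Omega$, and it requires $n\ge|I|$.

**Definition 1.2.** Let $n_G(k,\eta)$ be the least $n$ for which some random set $\Omega$, always of size at most $n$, satisfies
$$\mathrm{Prob}\{\text{local equivalence holds at }I\}\ge1-\eta\quad\text{for each }I\text{ with }|I|\le k.$$

One distribution must serve all supports. The coefficients on $I$, including their phases, may be chosen after the rows are seen. Throughout, $c$ and $C$ denote positive constants, absolute unless stated otherwise.

### 1.2. Known breakdown results

For uniformly random Fourier rows, Candès, Romberg and Tao [3] showed that $O(k\log m)$ rows recover one fixed $k$-sparse vector. Their Dirac comb example shows that uniform sampling needs the logarithm. Guarantees covering all vectors on an arbitrary support follow from the restricted isometry property, for which Haviv and Regev [4] use $O(k\log^2k\log m)$ rows.

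Recently Chen et al. [5] obtained local equivalence at sparsity proportional to $n$. Their support is uniformly random, $n/m$ is fixed, and the constant depends on $n/m$. Even for Gaussian matrices, the threshold for recovering a single vector decays like $n/(2\log(m/n))$ as $m/n$ grows [6].

If all supports must be handled simultaneously, no real matrix passes sparsity $1+Cn/\log(2m/n)$ [7]. The closest earlier construction that we know without dependence on $m$ is due to Barvinok, Lee and Novik [8]. Using direct sums of trigonometric curves, they handle most signed supports with $k^{1+o(1)}$ rows.

With $O(k)$ consecutive Fourier rows, one can recover arbitrary sparse vectors by Prony's method, and nonnegative ones by linear programming [2,9]. Neither fact applies to $(P_1)$ with arbitrary signs.

### 1.3. Optimal numbers of rows

**Theorem 1.** *Let $G$ be a finite abelian group of order $m$ and rank at most $r$. For $1\le k\le m$ and $0<\eta\le1/2$,*
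$$k\le n_G(k,\eta)\le C_r\,k\log(1/\eta),$$
*where $C_r$ depends only on $r$. In particular, the constant is absolute for $G=\mathbf Z_m$.*

**Theorem 2.** *Let $G=\mathbf F_2^b$, $m=2^b$, $1\le k\le m/2$ and $0<\eta\le1/2$.*

*(a) We have $n_G(k,\eta)\le Ck\log(m/(k\eta))$.*

*(b) If $k$ is a power of two, every $\Omega$ with local equivalence at the first $k$ columns has $|\Omega|\ge k\log_2(2m/k)$.*

*(c) If $\eta\ge1/k$, then $n_G(k,\eta)\ge\min\{m/2,\ (k/7)\log_2(m/(k\eta))\}$.*

### 1.4. Applications

Taking $\eta=0.01$ and padding with arbitrary rows gives statements about breakdown points.

**Corollary 1.3.** *Let $n<m$.*

*(a) Some ensemble of $n\times m$ partial Fourier matrices has $\mathrm{LEBP}>cn$ with probability at least $0.99$.*

*(b) For $m$ a power of two, some ensemble of $n\times m$ partial Hadamard matrices has $\mathrm{LEBP}>cn/\log(2m/n)$ with probability at least $0.99$.*

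*(c) Every $n\times m$ partial Hadamard matrix has $\mathrm{LEBP}\le1+2n/\log_2(2m/n)$.*

*Parts (a) and (b) hold, with the same ensembles, for any ordering of the columns fixed in advance.*

Part (c) follows from (2.1) below. Uniform sampling does not achieve (a) or (b): for $n\le m/2$ it gives $\mathrm{LEBP}=O(n/\log n)$ with high probability, as we show in the Appendix. This does not conflict with the experiments in [1], which used random supports.

The proof of Theorem 1 also gives a result for spikes on the continuous circle; see Section 5.3.

### 1.5. Sources of the method

Recovery through $L^1$ concentration goes back to Logan and to Donoho and Stark [10]. Our random filters are adapted from sparse Fourier and Hadamard algorithms [11,12]. Averaging them resembles the analysis of expander matrices in [13]. The use of fresh randomness in successive rounds follows Gross [14].

The quadratic weight and Taylor expansion in Section 4 are borrowed from Candès and Fernandez-Granda [15], who treat separated spikes. Frequencies at many scales appear in [8]. Modulated subgroups serve as null vectors in [3,10,16].

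For Theorem 1 we embed $G$ randomly in a torus of fixed, fairly high dimension, where close pairs of support points are rare. Low frequencies handle the isolated points, and thin sets of higher frequencies handle the close ones. In high dimension the costs of these sets are summable.

### 1.6. Contents

Section 2 gives the obstruction for Hadamard rows. Section 3 constructs the random filters and completes Theorem 2. Section 4 treats spikes on a torus, and Section 5 deduces Theorem 1. Section 6 discusses the limits of the results.

## 2. The obstruction

### 2.1. Form of the bound

**Proposition 2.1.** *If local equivalence holds at a subgroup $H$ of $G$, then*
$$|\Omega|\ge|H|\,\big(1+\operatorname{rank}(G/H)\big).$$

When $k$ is a power of two, the first $k$ columns of the Hadamard matrix form a subgroup whose quotient has rank $\log_2(m/k)$. This gives Theorem 2(b). Rounding a general $k$ down to a power of two, we see that local equivalence at the first $k$ columns requires

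$$n\ge\tfrac k2\log_2(2m/k)\ge\tfrac k2\log_2(2m/n).\tag{2.1}$$

### 2.2. Derivation of the bound

Let $H^\perp$ be the group of characters trivial on $H$. It is isomorphic to $G/H$ and has $|H|$ cosets in the dual group. We show that each coset contains more than $\operatorname{rank}(G/H)$ elements of $\Omega$.

If $\Omega$ misses the coset $\omega_0H^\perp$, then $\omega_01_H$ is a null vector supported in $H$, contrary to (1.2).

Suppose instead that $\Omega$ meets the coset in $\omega_1,\dots,\omega_t$, with $1\le t\le\operatorname{rank}(G/H)$. The $t-1$ characters $\omega_j\overline{\omega_1}$, $j\ge2$, generate a proper subgroup of $H^\perp$. Hence some $a\notin H$ has $\omega_j(a)=\omega_1(a)$ for every $j$. Put $\delta=\omega_1\cdot(1_H-1_{a+H})$. For any character $\omega$,
$$\sum_x\delta(x)\overline{\omega(x)}=\big(1-\omega_1(a)\overline{\omega(a)}\big)\sum_{x\in H}\omega_1(x)\overline{\omega(x)} .$$
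The last sum vanishes if $\omega$ lies outside the coset. The first factor vanishes if $\omega$ is one of the $\omega_j$. So $\delta$ is a null vector with equal mass on and off $H$, again contrary to (1.2). ∎

### 2.3. The failure probability

We now prove Theorem 2(c). Let $\Omega$ be a random set achieving $n=n_G(k,\eta)$, and assume $n\le m/2$. Let $k'$ be the power of two with $k/2<k'\le k$, and write $m/k'=2^t$.

Identify the characters with $\mathbf F_2^b$. Draw $\nu_0,\dots,\nu_t$ uniformly, independently of each other and of $\Omega$. For fixed $\Omega$, let $p_j$ be the probability that $\nu_0+\operatorname{span}(\nu_1,\dots,\nu_j)$ misses $\Omega$. Since $\nu_0$ and $\nu_0+\nu_{j+1}$ are independent, Cauchy–Schwarz gives $p_{j+1}\ge p_j^2$. Thus
$$p_t\ge(1-n/m)^{m/k'}\ge4^{-n/k'} .$$

The vectors $\nu_1,\dots,\nu_t$ are linearly dependent with probability less than $2^t/m=1/k'\le2\eta$. When they are linearly independent, their annihilator $I$ has $k'$ elements, and a missed coset gives a null vector supported in $I$. Averaging over $\Omega$ yields $\eta\ge4^{-n/k'}-2\eta$, so
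$$4n/k\ge\log_2(1/(3\eta)).$$
We also have $2n/k\ge\log_2(2m/k)$ by (2.1), and $n/k\ge1$. Adding the three inequalities proves (c). ∎

## 3. Random filters

### 3.1. Form of the bound

Let $X$ be either $\mathbf F_2^b$ or the torus $\mathbf T^d=(\mathbf R/\mathbf Z)^d$, with Haar probability measure $\lambda$. A *polynomial* is a finite linear combination of characters.

**Lemma 3.1.** *Given $\mu,\tau,\eta\in(0,1/2]$, there is a random set $\Lambda$ of characters of $X$ with the following properties.*

*(a) Each character belongs to $\Lambda$ with probability at most $C\tau^{-2}\mu\log(1/(\mu\eta))$.*

*(b) For each measurable $U$ with $\lambda(U)\le\mu$, with probability at least $1-\eta$, all polynomials $f$ with $\hat f=0$ on $\Lambda$ satisfy*
$$\int_U|f|\,d\lambda\le\tau\int_X|f|\,d\lambda .$$

### 3.2. One filter

Let $P\ge1$ be a power of two. We construct a random set $B$ of characters, containing each character with probability at most $2/P$. For each measurable $U$ we also construct a random weight $\xi:X\to[0,4]$ such that

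$$\mathbf E\,\xi(z)\le2P\lambda(U)\quad\text{for all }z,\qquad \int_U|f|\le\int_X\xi|f|\quad\text{whenever }\hat f|_B=0.\tag{3.1}$$

The set $B$ does not depend on $U$.

*The torus.* Write $e(t)=e^{2\pi it}$, and let $\|t\|$ be the distance from $t$ to $\mathbf Z$. Draw $\gamma\in\mathbf T^d$ and $\theta\in\mathbf T$ uniformly and independently. Put
$$B=\{\nu\in\mathbf Z^d:\|\nu\cdot\gamma-\theta\|<1/P\},\qquad a_t=\Big(\frac{\sin(\pi t/P)}{\pi t/P}\Big)^2,\quad a_0=1 .$$
The series $\sum_{t\in\mathbf Z}a_te(ty)$ is the periodization of $P(1-P|y|)_+$. It equals $P$ at $y=0$ and vanishes for $\|y\|\ge1/P$. If $\hat f|_B=0$, it follows that $\sum_ta_te(-t\theta)f(x+t\gamma)=0$, and so

$$|f(x)|\le\sum_{t\ne0}a_t|f(x+t\gamma)|.\tag{3.2}$$

Let $V$ consist of those $x\in U$ with $x+t\gamma\notin U$ for $t=1,\dots,P$. Define

$$\xi(z)=1_{U\setminus V}(z)+\sum_{t\ne0}a_t1_V(z-t\gamma).\tag{3.3}$$

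Integrating (3.2) over $V$ gives the second part of (3.1). For $t\neq0$ the point $t\gamma$ is uniform. Hence each of the two terms in (3.3) has expectation at most $P\lambda(U)$.

Finally, two distinct integers $t$ with $z-t\gamma\in V$ differ by more than $P$. Since $a_t\le\min\{1,P^2/(\pi t)^2\}$,
$$\xi(z)\le1+2\Big(1+\sum_{l\ge1}\frac1{\pi^2l^2}\Big)<4 .$$

*The group $\mathbf F_2^b$.* Write $P=2^p$. Draw $\gamma_1,\dots,\gamma_p\in X$ and $\theta\in\mathbf F_2^p$ uniformly and independently, and put
$$B=\{\nu:\nu\cdot\gamma_l=\theta_l\text{ for all }l\}.$$
For $t\in\mathbf F_2^p$ write $t\gamma=\sum_lt_l\gamma_l$, which is uniform when $t\ne0$. If $\hat f|_B=0$, then $\sum_t(-1)^{t\cdot\theta}f(x+t\gamma)=0$. Thus (3.2) holds with $a_t=1$.

Let $V$ consist of those $x\in U$ with $x+t\gamma\notin U$ for all $t\neq0$, and define $\xi$ by (3.3). At most one term of the sum is nonzero, so $\xi\le2$. The rest of (3.1) follows as before.

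### 3.3. Derivation of the bound

If $\tau<16\mu$, let $\Lambda$ contain every character; then (a) holds for large enough $C$. Otherwise, for $s\ge0$ put
$$\mu_s=128^{-s}\mu,\qquad\sigma_s=\tfrac12\,8^{-s}\tau,\qquad L_s=\Big\lceil\frac8{\sigma_s}\log\frac{2^{s+1}}{\eta\,\mu_{s+1}}\Big\rceil .$$
Let $P_s\geq1$ be the largest power of two not exceeding $\sigma_s/(8\mu_s)$. In round $s$, draw $L_s$ filters with parameter $P_s$, all draws being independent. Let $\Lambda$ be the union of all their sets $B$. A character lies in $\Lambda$ with probability at most
$$\sum_s\frac{2L_s}{P_s}\le C\log\frac1{\mu\eta}\sum_s\frac{(s+1)\mu_s}{\sigma_s^2}\le C'\tau^{-2}\mu\log\frac1{\mu\eta}.$$
This proves (a).

For (b), set $U_0=U$. Given $U_s$, let $\bar\xi_s$ be the average of the $L_s$ weights that round $s$ assigns to $U_s$. Put $U_{s+1}=\{\bar\xi_s>\sigma_s\}$. By (3.1),

$$\int_{U_s}|f|\le\sigma_s\int_X|f|+4\int_{U_{s+1}}|f|.\tag{3.4}$$

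Condition on the earlier rounds, and suppose $\lambda(U_s)\le\mu_s$. For each weight and each $z$,
$$\mathbf E\,e^{\xi(z)/4}\le1+(e-1)\,\mathbf E\,\xi(z)/4\le e^{P_s\mu_s}\le e^{\sigma_s/8}.$$
By independence and Markov's inequality,
$$\mathrm{Prob}\{z\in U_{s+1}\}\le e^{-\sigma_sL_s/8}\le2^{-s-1}\eta\,\mu_{s+1}.$$
Integrating in $z$ and applying Markov's inequality again, we get $\lambda(U_{s+1})\le\mu_{s+1}$ except with probability $2^{-s-1}\eta$.

So with probability at least $1-\eta$ we have $\lambda(U_s)\le\mu_s$ for all $s$. This event does not involve $f$. On it, iterating (3.4) gives
$$\int_U|f|\le\sum_{s<S}4^s\sigma_s\int_X|f|+4^S\mu_S\|f\|_\infty .$$
As $S\to\infty$, the right side tends to $\tau\int_X|f|$. ∎

### 3.4. Partial Hadamard ensembles

We first note how to pass from expected size to maximum size. Suppose a random row set has expected size at most $n_0$. Its size is then at most $2n_0$ with probability at least $1/2$. Conditioning on this event at most doubles the failure probability at each support.

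Now apply Lemma 3.1 with $X=\mathbf F_2^b$, $\mu=k/m$, $\tau=1/3$ and failure probability $\eta/2$. With $U=I$, part (b) says that null vectors satisfy $\|\delta_I\|_1\le\|\delta\|_1/3$, which implies (1.2). Part (a) gives $\mathbf E|\Lambda|\le Ck\log(m/(k\eta))$. Conditioning proves Theorem 2(a). ∎

## 4. Spikes on a torus

In this section $d\ge16$, and constants may depend on $d$ but on nothing else. We write $|x|$ for the maximum norm on $\mathbf R^d$ and for the induced distance to $0$ on $\mathbf T^d$.

### 4.1. Scattered supports

Given $k$, put
$$N=12k^{1/d},\qquad N_j=2^jN,\qquad\theta_j=2^{-3j/4}/N .$$
For a set $S=\{x_i\}\subset\mathbf T^d$ of at most $k$ points, define
$$\rho_i=\min\Big\{\frac1N,\ \frac12\min_{i'\ne i}|x_i-x_{i'}|\Big\}.$$
The open cubes $\{|x-x_i|<\rho_i\}$ are disjoint. We call $S$ *scattered* if

$$\#\{i:\rho_i<\theta_j\}\le16\cdot2^{\,j-3dj/4}\,k\quad\text{for all }j\ge1.\tag{4.1}$$

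**Proposition 4.1.** *There is a random set $\Gamma\subset\mathbf Z^d$, with $\mathbf E|\Gamma|\le Ck$, having the following property. For each scattered $S$, with probability at least $7/8$, every nonzero complex measure $h$ on $\mathbf T^d$ with $\hat h=0$ on $\Gamma$ satisfies*
$$|h|(S)<|h|(S^c).$$

### 4.2. The frequencies

Let $Q_j=\{\nu\in\mathbf Z^d:|\nu|\le4N_j\}$, so that $|Q_j|\le C2^{dj}k$. For $j\ge1$, let $\Lambda_j$ be given by Lemma 3.1 with parameters
$$\mu=2^{\,j-3dj/2},\qquad\tau=8^{-j},\qquad\eta=2^{-j-3}.$$
For an integer $J=J(d)\ge1$ to be chosen below, put
$$\Gamma=Q_J\cup\bigcup_{j>J}(\Lambda_j\cap Q_j).$$
Since $d\ge16$, Lemma 3.1(a) gives
$$\mathbf E|\Gamma|\le C2^{dJ}k+Ck\sum_{j>J}j\,2^{(7-d/2)j}\le C'k .$$

Fix a scattered $S$. Let $U_j$ be the union of the cubes $\{|x-x_i|<2\theta_j\}$ over those $i$ with $\rho_i<\theta_j$. By (4.1),
$$\lambda(U_j)\le16\cdot2^{\,j-3dj/4}k\,(4\theta_j)^d=16\cdot3^{-d}\,2^{\,j-3dj/2}\le2^{\,j-3dj/2}.$$
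Hence, with probability at least $7/8$, the conclusion of Lemma 3.1(b) holds for every pair $(\Lambda_j,U_j)$ with $j>J$. We work on this event, and fix $h$ with $\hat h=0$ on $\Gamma$.

Choose a smooth even function $\chi$ on $\mathbf R^d$, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. Let $T_j$ be the Fourier multiplier $\chi(\nu/N_j)$, and put $h_j=T_{j+1}h$. This is a polynomial with spectrum in $Q_j$. For $j>J$ its coefficients vanish on $\Lambda_j$. Thus

$$h_J=0,\qquad\int_{U_j}|h_j|\le8^{-j}\|h_j\|_1\quad(j>J).\tag{4.2}$$

### 4.3. Two estimates

Let $\mathcal F$ be the class of functions
$$f(x)=\sum_iF_i\big((x-x_i)/\rho_i\big),$$
where each $F_i$ is smooth, is compactly supported in $(-1,1)^d$, and has all partial derivatives of orders $0$ through $12$ bounded by $1$ in modulus.

Let $q(x)=|x-x_i|^2/\rho_i^2$ when $|x-x_i|<\rho_i$, and $q(x)=1$ outside these cubes. Define the finite quantities
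$$E=\sup_{f\in\mathcal F}\Big|\int f\,dh\Big|,\qquad D=\int q\,d|h| .$$
We will show that $E$ is a small multiple of $D$.

**Lemma 4.2.** *We have $E\le C\sum_{j>J}8^{-j}\|h_j\|_1$, with $C$ independent of $J$.*

*Proof.* Put $\Delta_j=T_j-T_{j-1}$. Then
$$\Delta_jf(x)=\int_{\mathbf R^d}\kappa(z)f(x-z/N_j)\,dz,\qquad\hat\kappa(y)=\chi(y)-\chi(2y).$$
Here $\kappa$ is a Schwartz function. All its moments vanish, because $\hat\kappa=0$ near the origin.

Let $f\in\mathcal F$. Write $f=f^{(1)}+f^{(2)}$, where $f^{(1)}$ collects the terms with $\rho_i\ge\theta_j$. Since the cubes are disjoint, the derivatives of $f^{(1)}$ of order $12$ are bounded by $\theta_j^{-12}$. Taylor's formula and the identity $N_j\theta_j=2^{j/4}$ give
$$|\Delta_jf^{(1)}|\le C(N_j\theta_j)^{-12}=C\,8^{-j}.$$

Next, $|f^{(2)}|\le1$, so $|\Delta_jf^{(2)}|\le C$ everywhere. If $x\notin U_j$, then $f^{(2)}$ vanishes within distance $\theta_j$ of $x$, and
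$$|\Delta_jf^{(2)}(x)|\le\int_{|z|\ge2^{j/4}}|\kappa|\le C\,8^{-j}.$$
Altogether,

$$|\Delta_jf|\le C\,(1_{U_j}+8^{-j}).\tag{4.3}$$

The expansion $f=T_Jf+\sum_{j>J}\Delta_jf$ converges uniformly. The operator $T_{j+1}$ has an even kernel and fixes both $T_jf$ and $\Delta_jf$. As $h_J=0$, we obtain
$$\int f\,dh=\sum_{j>J}\int(\Delta_jf)\,h_j\,d\lambda .$$
Now apply (4.3) and (4.2). ∎

**Lemma 4.3.** *For every $j\ge0$ we have $\|h_j\|_1\le C\,4^j(E+D)$, with $C$ independent of $J$.*

*Proof.* Choose $u$ with $|u|\le1$ and $uh_j=|h_j|$, and put $g=T_{j+1}u$. Then $\|h_j\|_1=\int g\,dh$. The derivatives of $g$ of order $l\le2$ are bounded by $CN_j^l$.

Fix a smooth $\zeta:\mathbf R^d\to[0,1]$, compactly supported in $(-1,1)^d$ and equal to $1$ for $|z|\le1/2$. Put
$$f(x)=\sum_i\zeta\Big(\frac{x-x_i}{\rho_i}\Big)\big[g(x_i)+\nabla g(x_i)\cdot(x-x_i)\big].$$
Since $\rho_iN_j\le2^j$, we have $f\in C2^j\mathcal F$. Hence $|\int f\,dh|\le C2^jE$.

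If $|x-x_i|\le\rho_i/2$ for some $i$, then
$$|g(x)-f(x)|\le CN_j^2|x-x_i|^2\le C4^jq(x).$$
At all other points, $q\ge1/4$ and $|g-f|\le C2^j$. So $|g-f|\le C4^jq$ everywhere, and $|\int(g-f)\,dh|\le C4^jD$. ∎

### 4.4. Derivation of Proposition 4.1

Put $\psi(z)=\zeta(z)(1-\|z\|_2^2/d)$, and let $M$ bound its partial derivatives of orders $0$ through $12$. The two lemmas give
$$E\le C_*2^{-J}(E+D),$$
with $C_*$ independent of $J$. Choose $J$ so that $C_*2^{-J}\le1/(1+2dM)$. This choice depends only on $d$, and it yields $ME\le D/(2d)$.

Choose unit complex numbers $s_i$ with $s_ih(\{x_i\})=|h(\{x_i\})|$, and let
$$w(x)=\sum_is_i\,\psi\big((x-x_i)/\rho_i\big).$$
Then $w\in M\mathcal F$, $w(x_i)=s_i$, and $|w|\le1-q/d$ everywhere. Since $q=0$ on $S$,
$$\frac D{2d}\ge ME\ge\operatorname{Re}\int w\,dh\ge|h|(S)-|h|(S^c)+\frac Dd .$$
Therefore
$$|h|(S)\le|h|(S^c)-\frac D{2d}.$$
If $D>0$, this is the required strict inequality. If $D=0$, then $|h|(S^c)=0$ because $q>0$ off $S$, and the last display forces $h=0$. ∎

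## 5. Partial Fourier ensembles

### 5.1. A random embedding

Let $G$ have rank at most $r$, and take $d=\max\{16,r+2\}$. Draw a homomorphism $\pi:G\to\mathbf T^d$ uniformly at random. If $x$ has order $t$, then $\pi(x)$ is uniform on $(t^{-1}\mathbf Z/\mathbf Z)^d$.

A nontrivial kernel contains an element of prime order, and $G$ has fewer than $p^r$ elements of order $p$. So $\pi$ fails to be injective with probability at most
$$\sum_{p\text{ prime}}p^{r-d}\le\sum_{p\text{ prime}}p^{-2}<\tfrac12 .$$
From now on, condition on injectivity.

The grid $(t^{-1}\mathbf Z/\mathbf Z)^d$ has no nonzero point with $|y|<\theta$ if $t\theta\le1$. Otherwise it has at most $(2t\theta+1)^d\le(3t\theta)^d$ such points. In particular, for every $x\ne0$ and $\theta>0$,

$$\mathrm{Prob}\{|\pi(x)|<\theta\}\le2(6\theta)^d.\tag{5.1}$$

Fix $I$ with $|I|\le k$, and put $S=\pi(I)$. For $j\ge1$, the inequality $\rho_i<\theta_j$ requires another point of $S$ within distance $2\theta_j$ of $x_i$. Applying (5.1) to differences of points of $I$ gives
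$$\mathbf E\,\#\{i:\rho_i<\theta_j\}\le2k^2(12\theta_j)^d=2k\,2^{-3dj/4}.$$
By Markov's inequality, (4.1) fails at level $j$ with probability at most $2^{-j}/8$. Thus $S$ is scattered with probability at least $7/8$.

### 5.2. Derivation of Theorem 1

Draw $\Gamma$ from Proposition 4.1, independently of $\pi$, and take the rows
$$\Omega=\{x\mapsto e(\nu\cdot\pi(x)):\nu\in\Gamma\}.$$
Their distribution does not involve $I$, and $\mathbf E|\Omega|\le C_rk$.

Given a nonzero $\delta\in\ker\Phi_\Omega$, let $h$ place mass $\delta(x)$ at $\pi(x)$ for each $x\in G$. Then $\hat h=0$ on $\Gamma$. By injectivity,
$$|h|(S)=\|\delta_I\|_1,\qquad|h|(S^c)=\|\delta_{I^c}\|_1 .$$
So (1.2) holds with probability at least $3/4$.

Conditioning as in Section 3.4 gives a random set of at most $2C_rk$ rows, with failure probability at most $1/2$ at each support. The union of $\lceil\log_2(1/\eta)\rceil$ independent copies fails only if every copy fails. This proves the upper bound. The lower bound holds because the columns in $I$ must be linearly independent. ∎

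For $G=\mathbf Z_m$ and $2k\le m$, we may add $2k$ consecutive rows. Any $2k$ columns are then independent, by the Vandermonde determinant. The vector found by $(P_1)$ is therefore also the unique sparsest solution.

### 5.3. Spikes off the grid

Tang et al. [17] recover separated spikes with random phases from a number of Fourier samples that is logarithmic in the inverse separation. If higher frequencies are available, both the logarithms and the randomness of the phases can be removed.

**Corollary 5.1.** *For $k\ge1$ and $\Delta,\eta\in(0,1/2]$, there is a random set of at most $Ck\log(1/\eta)$ integer frequencies with the following property, where $C$ is absolute. Fix at most $k$ points of $\mathbf T$ at mutual distances at least $\Delta$. With probability at least $1-\eta$, every complex measure on these points is the unique measure of least total variation having its Fourier coefficients at the chosen frequencies.*

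*Proof.* Take $d=16$ and $R=\lceil1/\Delta\rceil$. Draw $u$ uniformly from $\{1,\dots,R\}^d$, conditioned on its entries having greatest common divisor $1$. The conditioning event has probability greater than $1/2$, and $\pi(x)=ux$ is injective on $\mathbf T$. It suffices to verify (5.1) for $\|x\|\ge\Delta$, since the rest of the argument applies unchanged to measures.

Let $A=\{v\in\{1,\dots,R\}:\|vx\|<\theta\}$. Consider the points of the unimodular lattice $\{(v,vx-a):v,a\in\mathbf Z\}$ in the rectangle $[-R,R]\times(-\theta,\theta)$.

If these points are not collinear, their convex hull is a symmetric lattice polygon with area between $2$ and $4R\theta$. Pick's theorem bounds their number by $12R\theta$, so $|A|\le6R\theta$.

Otherwise they are multiples of a single lattice vector $(v_0,v_0x-a_0)$ with $v_0\ge0$. If $v_0=1$, then $|A|\le\theta/\Delta\le R\theta$. If $v_0\ne1$, no vector in $A^d$ has greatest common divisor $1$. In each case (5.1) follows. ∎

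## 6. Conclusions

For a prescribed support and fixed confidence, the best partial Fourier ensemble keeps local equivalence up to sparsity of order $n$. The best partial Hadamard ensemble keeps it up to order $n/\log(2m/n)$. The difference comes from the rank of the underlying group, through Proposition 2.1.

The results have three limits.

- The constant in Theorem 1 is far too large to compete with uniform sampling at the sizes tested in [1]. We also prove no bound on noise amplification for that ensemble.
- We have not found the optimal dependence on the rank. Proposition 2.1 shows that $C_r$ must grow at least linearly in $r$.
- The Hadamard lower bound uses subgroup supports. If local equivalence is required only at half of all supports of size $k$, counting the distinct vectors $\Phi_\Omega1_I$ gives $(k+1)^n\ge\frac12\binom mk$. This still excludes a bound independent of $m$, but we do not know the optimal order.

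## Appendix. Uniformly random rows

For comparison we record a missed-block argument in the spirit of [3].

*Let $\Omega$ be a uniformly random set of $n\le m/2$ Fourier or Hadamard rows. Then $\mathrm{LEBP}\le50\,n/\log n$ with probability tending to one as $n\to\infty$.*

Choose a power of two $L$ with
$$\frac{m\log n}{12n}<L\le\frac{m\log n}{6n}.$$
For large $n$ we have $1\le L\le m/4$. A given block of $L$ rows is missed with probability
$$\prod_{i=0}^{L-1}\Big(1-\frac n{m-i}\Big)\ge e^{-3nL/m}\ge n^{-1/2}.$$
These events are negatively correlated for disjoint blocks. By Chebyshev's inequality, among any fixed $\lfloor m/L\rfloor$ disjoint blocks, one is missed with probability tending to one.

In the Hadamard case, let $H$ consist of the first $m/L$ columns, and use the cosets of $H^\perp$ as blocks. A missed coset gives a null vector supported in $H$, and $m/L<12n/\log n$.

In the Fourier case, use blocks of consecutive frequencies, and put $t=\lceil L/2\rceil$. The Fejér kernel
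$$F(x)=\frac1t\Big(\frac{\sin(\pi tx/m)}{\sin(\pi x/m)}\Big)^2$$
uses at most $L$ consecutive frequencies and has sum $m$. It satisfies $F(x)\le m^2/(4tx^2)$ for $0<|x|\le m/2$. So at least half its mass lies in $|x|\le\lceil m/t\rceil$. After translation and modulation, it becomes a null vector violating (1.2) at the first $2\lceil m/t\rceil+1\le48n/\log n+3$ columns. ∎
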